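# Simultaneous Excitation in Online Input Design for Sparsity Property Identification of Noise-free Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether it pays to excite several coordinates of an unknown linear system at once when the goal is to decide a property of its sparsity pattern. Experiments are noise-free and last one step, the initial state is freely chosen, and nothing is known about the system matrices in advance. Offline, unit-vector excitations are optimal. We show that online they are not, and that the largest possible gain is quadratic. A sparsity property that can be decided with $k$ arbitrary excitations can be decided with $k^2$ unit ones. Conversely, for square $n$, an explicit property of $n$-state systems needs $n$ unit excitations but fewer than $4\sqrt n$ arbitrary ones. A gain of power $3/2$ occurs even for monotone properties. There is no gain if all zero tests are given positive tolerances, or if the property depends only on the unlabeled graph of the state matrix. Finally, for Boolean combinations of linearly independent equality constraints, we determine the online minimum up to a cube in terms of the minimum linear subspaces of Kang and You.

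## 1 Introduction

A standard way to learn the structure of a linear network is to perturb one node at a time and record which nodes respond. When the goal is only to decide a property of that structure, two questions arise: (a) can we use fewer experiments by exciting several nodes at once, and (b) if so, how many fewer? This paper answers both in the property identification (ID) framework of Kang and You (2023). There, each experiment sets the initial state and the input, and returns the next state without noise.

That framework builds on data informativity (van Waarde et al., 2020), which asks whether all systems consistent with the data share a property. Kang and You show that excitations fixed in advance suffice for a property exactly when their span contains a certain minimum linear subspace. For a prescribed set of zeros, this subspace is spanned by unit vectors. They also give one sparsity property for which online design saves an excitation and one for which it does not. Their online design again uses only unit vectors.

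Online input design has otherwise been studied mainly for model identification and controller design (van Waarde, 2022; Gramlich and Ebenbauer, 2022; Camlibel et al., 2024; Shakouri et al., 2025; Wang et al., 2026). Zhang et al. (2026) treat structure as prior knowledge and the data as given. In computer science, our experiments are called matrix–vector queries. Sun et al. (2021) and Auza and Lee (2021) use them for particular problems such as connectivity, mostly with randomized algorithms that may err. To our knowledge, arbitrary and unit excitations have not been compared over the class of all sparsity properties.

There is a reason to expect a negative answer to (a). The responses to different nodes can cancel, so the data can prove that an entry in column $j$ is zero only if the excitations span the unit vector $e_j$. Our major result shows that the answer is nevertheless positive and gives the exact order of the largest gain. For sparsity properties, $k$ arbitrary online excitations can always be replaced by $k^2$ unit ones, and for some properties $k^2/16$ are needed. In our examples, a simultaneous excitation supplies an unverified guess about a whole group of nodes, and only one such guess has to be verified in the end.

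We then ask where the gain occurs. Firstly, a polynomial gain persists for properties that are preserved by adding edges. Secondly, there is no gain for properties of the unlabeled graph of the state matrix, or when all zero tests have positive tolerances. Thirdly, for Boolean combinations of linearly independent equality constraints, the online minimum lies between $d$ and $2d^3$. Here $d$ is the largest dimension of a minimum linear subspace in the inclusion–exclusion expansion of the property.

Several of our tools come from decision tree complexity. The quadratic example adapts the pointer function of Göös et al. (2018); see also Ambainis et al. (2017). Inclusion–exclusion lower bounds go back to Rivest and Vuillemin (1976) and Björner et al. (1992). Our upper bounds adapt the degree-reduction argument of Nisan and Smolensky (see Buhrman and de Wolf, 2002) and an argument of Midrijanis (2004). Perturbing real weights orthogonally to past queries is used by Graur et al. (2020).

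Section 2 formulates the problem, and Section 3 proves the quadratic law. Section 4 treats three classes of structural properties, and Section 5 treats linear equality constraints. Section 6 lists what remains open.

## 2 Problem formulation

The unknown system is
$$x_{t+1}=A^*x_t+B^*u_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .$$
Let $N=n+m$, and write a system as $\Theta=[A,B]=[\theta_{ij}]\in\Sigma=\mathbb R^{n\times N}$. An *excitation* is a vector $w=[x_0',u_0']'\in\mathbb R^N$, and its *feedback* is $x_1=\Theta^*w$. Applying $e_j$ *measures column $j$*. The following example shows that measuring columns need not be optimal.

**Example 1.** Let $n=1$, $m=3$ and $\Theta=[\theta_1,\theta_2,\theta_3,\theta_4]$. We want to know whether one of these mutually exclusive conditions holds:

1. $\theta_3=\theta_4=0$;
2. $\theta_1=\theta_2=0$ and $\theta_3\ne0$;
3. exactly one of $\theta_1,\theta_2$ is nonzero, and $\theta_4\ne0$.

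Apply $e_1+e_2$. A zero feedback excludes condition 3. We then measure $\theta_3$, followed by $\theta_4$ if $\theta_3=0$ and by $\theta_1$ otherwise. A nonzero feedback excludes condition 2. We then measure $\theta_4$, followed by $\theta_3$ if $\theta_4=0$ and by $\theta_1$ otherwise. Thus three excitations suffice.

With unit vectors, four are needed. Let $z_j\in\{0,1\}$ indicate that $\theta_j=0$. The truth value of the property is
$$z_3z_4+z_1z_2(1-z_3)+(z_1+z_2-2z_1z_2)(1-z_4).$$
A function that can be evaluated by adaptively reading $p$ bits has degree at most $p$. If $\theta_3$ or $\theta_4$ is measured first, a cubic monomial remains. Otherwise, by symmetry, $\theta_1$ is measured first, and the outcome $\theta_1=0$ leaves $1-z_4+z_3z_4-z_2z_3+z_2z_4$. Whichever variable is read next, the product of the other two remains. ∎

### 2.1 Online designs and sufficient richness

A property $\mathcal P$ is given by a nonempty proper subset $\Sigma_{\mathcal P}\subset\Sigma$. For a list $\mathcal D$ of excitations and their feedback, let $\Sigma_{\mathcal D}$ be the set of systems consistent with it. The data *decide* $\mathcal P$ if $\Sigma_{\mathcal D}$ is contained in $\Sigma_{\mathcal P}$ or in its complement.

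**Definition 1.** An *online design* is any deterministic rule that, given the data so far, either selects the next excitation or stops. Its *length* is its worst-case number of excitations. It is *sufficiently rich* for $\mathcal P$ if its final data decide $\mathcal P$ for every $\Theta^*\in\Sigma$. A *unit design* is an online design that uses only $e_1,\dots,e_N$.

All systems in $\Sigma_{\mathcal D}$ produce the same run. Hence a design is sufficiently rich exactly when a verdict that is always correct can be read from its final data.

Let $k_{\rm on}$ and $k_{\rm unit}$ be the minimum lengths of sufficiently rich online and unit designs. When the excitations are fixed in advance, Kang and You (2023, Theorem 1) show that there is a subspace $\mathcal L_{\mathcal P}$ such that they are sufficiently rich if and only if their span contains $\mathcal L_{\mathcal P}$. We write $k_{\rm off}=\dim\mathcal L_{\mathcal P}$.

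### 2.2 Structural properties

Let $H_1,\dots,H_\ell\in\mathbb R^{n\times N}$ be linearly independent, and let $\mathcal S_1,\dots,\mathcal S_\ell\subset\mathbb R$ be finite and nonempty. Put $z_i(\Theta)=1$ if $\operatorname{tr}(H_i'\Theta)\in\mathcal S_i$, and $z_i(\Theta)=0$ otherwise. An *equality property* has the form
$$\Sigma_{\mathcal P}=\{\Theta\mid f(z(\Theta))=1\}$$
for a nonconstant $f:\{0,1\}^\ell\to\{0,1\}$.

The function $f$ has a unique expansion $f(z)=\sum_I c_I\prod_{i\in I}z_i$. We call the sets $I$ with $c_I\neq0$ its *monomials*, and define
$$\mathcal L_I=\sum_{i\in I}\operatorname{im}(H_i'),\qquad d_{\mathcal P}=\max_{c_I\ne0}\dim\mathcal L_I. \tag{1}$$
By Kang and You (2023, Theorem 4), $\mathcal L_I$ is the minimum linear subspace of the conjunction of the constraints in $I$.

A *sparsity property* is one that depends only on the *pattern* of $\Theta$, that is, on which entries are zero. It is an equality property whose variables $z_{ij}$ indicate that $\theta_{ij}=0$. In this case $\mathcal L_I$ is spanned by the $e_j$ for which $I$ meets column $j$.

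A column is *full* if it has no zero entry. The *graph* of $A$ has an edge $j\to i$ when $a_{ij}\ne0$, with self-loops allowed.

### 2.3 The minimum input problem of this paper

We aim to compare $k_{\rm on}$ with $k_{\rm unit}$. The following lemma places both numbers between two quantities that can be read from (1).

**Lemma 1.** For every equality property:

(a) $\mathcal L_{\mathcal P}=\sum_{c_I\neq0}\mathcal L_I$;

(b) $k_{\rm on}\ge d_{\mathcal P}$.

*Proof.* This is proved in Appendix A. ∎

For a sparsity property, part (a) shows that unit vectors are optimal offline. Therefore
$$d_{\mathcal P}\le k_{\rm on}\le k_{\rm unit}\le k_{\rm off}. \tag{2}$$

## 3 The gain of simultaneous excitation for property ID

### 3.1 The largest gain is quadratic

**Theorem 1.**

(a) Every sparsity property satisfies $k_{\rm unit}\le d_{\mathcal P}\,k_{\rm on}\le k_{\rm on}^2$.

(b) For every integer $r\ge2$, with $n=r^2$ and any $m$, there is a sparsity property such that
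$$k_{\rm unit}=k_{\rm off}=n,\qquad k_{\rm on}\le4r-3 .$$

Taking $r=\lceil k/4\rceil$ gives the following corollary. Its lower bound is trivial for $k\le4$.

**Corollary 1.** Let $k\ge1$. Among sparsity properties with $k_{\rm on}\le k$, in all dimensions, the largest value of $k_{\rm unit}$ lies between $k^2/16$ and $k^2$.

The gain stays quadratic even if the excitations are chosen with knowledge of the system. Let $k_{\rm cert}$ be the least $c$ such that every system has $c$ excitations whose data decide $\mathcal P$. Then $k_{\rm cert}\le k_{\rm on}$. Moreover, $k_{\rm cert}$ is a lower bound on the worst-case expected length of any randomized design whose final data always decide $\mathcal P$.

**Proposition 1.** Every sparsity property satisfies $k_{\rm unit}\le4k_{\rm cert}^2$.

*Proof.* This is proved in Appendix B. ∎

### 3.2 Proof of Theorem 1(a)

For $R\subseteq\{1,\dots,N\}$, let $\mathbb R^R=\operatorname{span}\{e_j\mid j\in R\}$. We call $R$ a *pivot set* of a subspace $\mathcal L$ if the coordinate projection $\mathcal L\to\mathbb R^R$ is bijective.

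**Lemma 2.** Let $R$ be a pivot set of $\mathcal L$.

(a) For each $j\notin R$ there is $g_j\in\mathcal L^\perp$ with $g_j-e_j\in\mathbb R^R$. These vectors form a basis of $\mathcal L^\perp$.

(b) If $w\notin\mathcal L$, there is $j\notin R$ such that $R\cup\{j\}$ is a pivot set of $\mathcal L+\operatorname{span}(w)$.

*Proof.* (a) On $\mathcal L$, coordinate $j$ is a linear function of the coordinates in $R$. This gives $g_j$. The $g_j$ are independent, and there are $N-\dim\mathcal L$ of them.

(b) Subtract from $w$ the vector of $\mathcal L$ that agrees with it on $R$. Any nonzero coordinate of the difference can serve as $j$. ∎

To *adjust column $j\notin R$ by $s\in\mathbb R^n$* means to replace $\Theta$ with $\Theta+sg_j'$. This adds $s$ to column $j$ and changes no other column outside $R$. It preserves $\Theta w$ for all $w\in\mathcal L$, and it moves the columns in $R$ by $O(\|s\|)$.

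We use adjustments to run a design on artificial feedback. Let $K$ be a set of columns with prescribed values. The *virtual run* starts with $\mathcal L=\mathbb R^K$, $J=\emptyset$, and the system $\Theta$ that has the prescribed columns on $K$ and is zero elsewhere. Throughout, $K\cup J$ is a pivot set of $\mathcal L$. A request $w$ is handled as follows.

- If $w\in\mathcal L$, return $\Theta w$.
- Otherwise, take $j$ from Lemma 2(b) and adjust column $j$ by $\varepsilon\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Choose $\varepsilon>0$ small enough to keep the columns in $J$ full. Then add $j$ to $J$, enlarge $\mathcal L$ by $w$, and return the new $\Theta w$.

**Lemma 3.** Let $\mathcal D$ be the data at any stage of a virtual run. Every pattern that agrees with the prescribed columns on $K$ and is full on $J$ is the pattern of a system in $\Sigma_{\mathcal D}$.

*Proof.* The subspace $\mathcal L$ contains $\mathbb R^K$ and all earlier excitations. By induction, the current $\Theta$ belongs to $\Sigma_{\mathcal D}$, has the prescribed columns on $K$, is full on $J$, and is zero elsewhere.

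For each $j\notin K\cup J$, let $s_j\in\{0,1\}^n$ mark the required nonzero entries of column $j$. Adjusting each such column by $\varepsilon s_j$, with $\varepsilon>0$ small, gives the required system. ∎

*Proof of Theorem 1(a).* We build a unit design that works in rounds. Let $K$ be the set of columns measured so far. Let $f_K$ be obtained from $f$ by substituting the true values of all $z_{ij}$ with $j\in K$. If $f_K$ is constant, stop.

Otherwise, perform a virtual run of an optimal online design, with the measured columns prescribed on $K$. This costs no experiment and yields a set $J$ with $|J|\le k_{\rm on}$. The virtual data are those that the design produces on the final virtual system, so they decide $\mathcal P$.

By Lemma 3, $f_K$ becomes constant when we set $z_{ij}=0$ for all $i$ and all $j\in J$. This substitution deletes the monomials that meet a column of $J$ and preserves the others. Hence every nonempty monomial of $f_K$ meets a column of $J$.

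Now measure the columns in $J$. Every monomial of $f_{K\cup J}$ arises from a monomial of $f_K$ by deleting its variables in these columns. The largest number of columns met by a monomial therefore drops by at least one. Initially this number is $d_{\mathcal P}$, so there are at most $d_{\mathcal P}$ rounds. Lemma 1(b) completes the proof. ∎

### 3.3 Proof of Theorem 1(b)

Split the $n=r^2$ nodes into groups $G_1,\dots,G_r$ of size $r$. In the graph of $A$, call $v\in G_t$ a *leader* if:

- **(L1)** no other node of $G_t$ has an outgoing edge;
- **(L2)** $v$ has no out-neighbor in $G_t$ and exactly one in each other group;
- **(L3)** every out-neighbor of $v$ has a self-loop.

In particular, a group that contains a leader has no self-loop. Let $\mathcal P$ be the existence of a leader.

*Upper bound.* Use the following design, always with $u_0=0$.

1. For each $t$, apply $\sum_{j\in G_t}e_j$. Call $t$ a candidate if the feedback vanishes on $G_t$ and has exactly one nonzero entry in each other group $G_s$. Denote the position of that entry by $p(t,s)$.
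2. While there are two candidates $t\ne s$, measure column $p(t,s)$. If node $p(t,s)$ has a self-loop, discard $s$. Otherwise discard $t$.
3. If a candidate $t$ remains, measure $r-1$ columns of $G_t$ and the $r-1$ columns $p(t,s)$.

Suppose that $G_t$ contains a leader. By (L1), its feedback in step 1 is the leader's column. Hence $t$ is a candidate, and the nodes $p(t,s)$ are the leader's out-neighbors. They have self-loops while $G_t$ has none, so $t$ is never discarded.

Consequently, if there is no candidate, there is no leader. Otherwise only the surviving group can contain one. Steps 1 and 3 determine all columns of that group and the columns $p(t,s)$, and these decide (L1)–(L3). The length is at most $r+(r-1)+2(r-1)=4r-3$.

*Lower bound.* Consider a unit design of length at most $n-1$, and take $B=0$. When column $j$ of $A$ is first measured, assign it the value $0$, unless $j$ is the last unassigned node of its group. In that case give $j$ a self-loop and no other edge. After the design stops, keep assigning columns by the same rule until a single node $v\in G_t$ remains.

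Every other group now contains exactly one self-loop, and the other nodes of $G_t$ have no outgoing edges. If column $v$ is zero, no edge joins different groups, so there is no leader. If $v$ points exactly to the $r-1$ nodes with self-loops, it is a leader. Both systems are consistent with the data, so $k_{\rm unit}\ge n$.

Since $\mathcal P$ depends only on $A$, we have $k_{\rm off}\le n$. Now (2) completes the proof. ∎

## 4 Explicit bounds for three classes of structural properties

### 4.1 Monotone properties admit a polynomial gain

Many properties of networks, such as connectivity, are *monotone*: they are preserved when a zero entry becomes nonzero. The leader property is not monotone, but a chain of copies of it yields a monotone example.

**Theorem 2.** For every integer $r\ge2$, with $n=r^3$ and any $m$, there is a monotone sparsity property with $k_{\rm unit}=k_{\rm off}=n$ and $k_{\rm on}\le5n^{2/3}$.

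*Proof.* Let $\mathcal G$ be the set of graphs on $r^2$ nodes that have a leader, and order graphs by inclusion of edge sets. We first show that
$$X\subseteq Y\subseteq Z,\quad X,Z\in\mathcal G\quad\Longrightarrow\quad Y\in\mathcal G. \tag{3}$$
Let $v\in G_t$ be a leader of $X$. Every other group has a self-loop in $X$, and hence in $Z$. So a leader of $Z$ lies in $G_t$. It must be $v$, because $v$ has outgoing edges in $Z$. Thus the edges that start in $G_t$ are the same $r-1$ edges in $X$, $Y$ and $Z$. Since $Y$ contains the self-loops of $X$, (3) follows.

Define
$$\phi(X)=\begin{cases}0,&X\in\mathcal G,\\ 1,&X\notin\mathcal G\text{ and }X\text{ contains a member of }\mathcal G,\\ -1,&X\text{ contains no member of }\mathcal G.\end{cases}$$
By (3), $\phi$ is nondecreasing.

Split the $r^3$ nodes into $r$ layers of $r^2$ nodes, with induced graphs $X_1,\dots,X_r$. Let $\mathcal P$ hold if the sequence $\phi(X_1),\dots,\phi(X_r)$ is zero or its first nonzero entry is $1$. Increasing entries preserves this condition, so $\mathcal P$ is monotone.

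For the upper bound, run the design of Section 3.3 on each layer in turn, ignoring feedback entries outside that layer. At the first layer without a leader, measure all its $r^2$ columns and evaluate $\phi$. This decides $\mathcal P$ with at most $r(4r-3)+r^2\le5r^2$ excitations.

For the lower bound, use the assignment rule of Section 3.3 with one change: the last unassigned node of a layer is made the leader of that layer. As before, continue until a single node $v$ remains. All other layers then have $\phi=0$. Making $v$ a leader gives $\mathcal P$. Giving $v$ a zero column leaves its layer without edges between groups, so that layer has $\phi=-1$ and $\mathcal P$ fails. Hence $n\le k_{\rm unit}\le k_{\rm off}\le n$. ∎

### 4.2 Properties of the unlabeled graph need $n$ excitations

Our examples use a fixed partition of the nodes. Some dependence on node labels is unavoidable.

**Theorem 3.** Suppose that a nontrivial property $\mathcal P$ depends only on the graph of $A$ and is invariant under relabeling the nodes. Then $k_{\rm on}=k_{\rm unit}=k_{\rm off}=n$.

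*Proof.* It suffices to show $k_{\rm on}\ge n$. Passing to the complement if necessary, assume that the complete graph with all self-loops has $\mathcal P$. Let $\kappa$ be the largest number of full columns of $A$ in a system without $\mathcal P$.

Take a design of length at most $n-1$. Start a virtual run with $K=\{n+1,\dots,N\}$ and $B=0$ prescribed. Interrupt it as soon as $|J|=\kappa$ or the design stops. By relabeling, some graph without $\mathcal P$ is full on $J$. By Lemma 3, it is the graph of a system $\Theta\in\Sigma_{\mathcal D}$.

**Case I:** $|J|<\kappa$. The design has stopped. By Lemma 3, the complete graph also occurs in $\Sigma_{\mathcal D}$, so the data do not decide $\mathcal P$.

**Case II:** $|J|=\kappa$. Let $\mathcal L$ be the current subspace, and finish the run with feedback from $\Theta$. The excitations and $\mathbb R^K$ span a space of dimension at most $N-1$, so some $g\ne0$ is orthogonal to all of them. Since $g\in\mathcal L^\perp$, Lemma 2(a) shows that $g$ has a nonzero coordinate $j\notin K\cup J$.

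For large $\tau$, the system $\Theta+\tau\mathbf 1g'$ is full on $J\cup\{j\}$. It therefore has $\mathcal P$, by the definition of $\kappa$. It produces the same data as $\Theta$, so again the data do not decide $\mathcal P$. ∎

Theorem 3 needs no monotonicity. It covers strong connectivity, acyclicity, and the existence of a rooted spanning tree whenever these properties are nontrivial.

### 4.3 Unit designs are optimal under tolerances

**Theorem 4.** Fix numbers $\delta_{ij}>0$. Suppose that $\mathcal P$ depends only on which of the inequalities $|\theta_{ij}|\le\delta_{ij}$ hold. Then $k_{\rm unit}=k_{\rm on}$.

*Proof.* We simulate an optimal online design, measuring at most one column per request.

For each $j$, define $s_j\in\{-1,1\}^n$ by giving it $i$th entry $-1$ exactly when $|\theta^*_{ij}|\le\delta_{ij}$. Say that column $j$ of a system *matches* if its $i$th entry lies in $(0,\delta_{ij})$ when $(s_j)_i=-1$, and in $(\delta_{ij},\infty)$ otherwise. Matching is an open condition.

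Start with $\Theta=[\delta_{ij}]$, $\mathcal L=\{0\}$ and $R=\emptyset$. For a request $w\in\mathcal L$, return $\Theta w$. For $w\notin\mathcal L$, take $j$ from Lemma 2(b) and measure column $j$ of the true system, which gives $s_j$. Adjust column $j$ by $\varepsilon s_j$, add $j$ to $R$, enlarge $\mathcal L$ by $w$, and return $\Theta w$.

If each $\varepsilon>0$ is small enough, the columns in $R$ always match. The other columns keep their initial values, and $\Theta$ stays consistent with all returned feedback.

When the design stops, its data $\mathcal D$ decide $\mathcal P$. For the analysis only, adjust every remaining column $j$ by $\varepsilon s_j$ with $\varepsilon>0$ small. This gives a system in $\Sigma_{\mathcal D}$ all of whose columns match. That system has $\mathcal P$ exactly when $\Theta^*$ does, so the simulated verdict is correct. ∎

## 5 Online property ID under linear equality constraints

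By Lemma 1(a), the offline minimum is the dimension of the sum of the subspaces $\mathcal L_I$. The online minimum is governed, up to a cube, by the largest of their dimensions.

**Theorem 5.** Every equality property, as defined in Section 2.2, satisfies
$$d_{\mathcal P}\le k_{\rm on}\le2d_{\mathcal P}^3 .$$

We use the following result of Nisan and Szegedy (1994): if $F:\{0,1\}^T\to\{0,1\}$ satisfies $F(e_t)\ne F(0)$ for every $t$, then $T\le2(\deg F)^2$.

*Proof.* The lower bound is Lemma 1(b). For the upper bound, call $z_i$ *settled* once $\operatorname{im}(H_i')$ lies in the span of the excitations. Its value is then known, because $\operatorname{tr}(H_i'\Theta^*)=\operatorname{tr}(\Theta^*H_i')$.

In round $t$, substitute the settled variables into $f$, and stop if the result is constant. Otherwise choose a monomial $I_t$ of the result that is maximal under inclusion, and apply a basis of $\mathcal L_{I_t}$. Since $I_t$ is contained in a monomial of $f$, the round costs at most $d_{\mathcal P}$ excitations.

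Suppose that $T$ rounds are executed, and let $\mathcal W_t$ be the span of the excitations after round $t$. For $i\in I_t$, the space $\operatorname{im}(H_i')$ lies in $\mathcal W_t$ but not in $\mathcal W_{t-1}$. Hence the $I_t$ are disjoint, and a set $I$ that meets $p$ of them has $\dim\mathcal L_I\ge p$. So each monomial of $f$ meets at most $d_{\mathcal P}$ of them.

Let $z^*=z(\Theta^*)$. Fixing all variables outside $I_t$ at their values in $z^*$ preserves the coefficient of $I_t$ in the polynomial of round $t$, by maximality. The resulting function is nonconstant. Thus flipping the bits of $z^*$ in some set $E_t\subseteq I_t$ changes $f$.

For $b\in\{0,1\}^T$, let $F(b)$ be the value of $f$ after flipping every $E_t$ with $b_t=1$. Then $\deg F\le d_{\mathcal P}$, and $F(e_t)\ne F(0)$ for all $t$. Therefore $T\le2d_{\mathcal P}^2$. ∎

The lower bound gives the exact minimum in both parts of Example 5 of Kang and You (2023). The polynomials there are $z_1z_2+z_3-z_1z_3$ and $z_1(z_2+z_3-z_2z_3)$, with $d_{\mathcal P}=2$ and $d_{\mathcal P}=3$. It also settles the online problem for the class in their Theorem 5 when the sets $\mathcal S_i$ are finite.

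**Corollary 2.** Suppose that an equality property is built from unions and intersections, with any bracketing, and that each constraint appears exactly once. Then $k_{\rm on}=k_{\rm off}$.

*Proof.* Intersection and union correspond to $f_1f_2$ and $f_1+f_2-f_1f_2$, where $f_1$ and $f_2$ have disjoint variables. By induction, the product of all variables has coefficient $\pm1$. Lemma 1 gives $d_{\mathcal P}=k_{\rm off}$. ∎

**Corollary 3.** For $n\ge2$ and $m\ge1$, structural controllability has $k_{\rm on}=n+m$.

*Proof.* A pattern is structurally controllable if and only if every state is reachable by a directed path from an input, and $[A,B]$ has $n$ nonzero entries in distinct rows and columns (Lin, 1974; Shields and Pearson, 1976).

For $Y\subseteq\{1,\dots,N\}$, consider the pattern whose first two rows both have support $Y$ and whose other rows have no zeros. It fails the criterion exactly when $|Y|\le1$ or $Y=\{1,2\}$.

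Regard its truth value as a polynomial in the $N$ indicators of $Y$. The coefficient of their product is $\pm(1-N+1)$, which is nonzero because $N\ge3$. This product can only arise from a monomial of $f$ that meets all $N$ columns. Hence $d_{\mathcal P}=N$. ∎

## 6 Conclusion and future works

For noise-free one-step experiments without prior knowledge, we have determined the order of the largest gain that simultaneous excitation offers in deciding sparsity properties. There is no gain offline, and the largest gain online is quadratic. Theorem 4 shows that the gain depends on testing for exact zeros.

Several questions are not settled here.

- For monotone sparsity properties, Theorems 1 and 2 place the optimal exponent between $3/2$ and $2$. We do not know its value.
- We do not know whether the exponent $3$ in Theorem 5 is sharp, or whether a polynomial upper bound holds for linearly dependent constraints.
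- Our separating properties were constructed for the purpose. It would be useful to find a large gain for a property that arises in applications.

## Appendix A. Proof of Lemma 1

Call a nonempty affine subspace of $\Sigma$ a *flat*. A flat is not a finite union of proper subflats. Hence each member $\mathcal F$ of a finite family of flats has a *generic point*, meaning a point of $\mathcal F$ that lies only in those members that contain $\mathcal F$.

It follows that indicator functions of distinct flats are linearly independent. Indeed, evaluate a nontrivial combination at a generic point of a maximal flat with nonzero coefficient. A function in the span of these indicators therefore has a unique expansion. We call the flats with nonzero coefficients its *terms*.

For a flat $\mathcal F$, define
$$\mathcal L(\mathcal F)=\{g\in\mathbb R^N\mid \mathcal F+sg'=\mathcal F\text{ for all }s\in\mathbb R^n\}^\perp .$$
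If $\mathcal E=\{\Theta\mid\Theta w=y\}$ meets $\mathcal F$, then
$$\mathcal L(\mathcal F\cap\mathcal E)=\mathcal L(\mathcal F)+\operatorname{span}(w). \tag{4}$$
In particular, $\mathcal L(\Sigma_{\mathcal D})$ is the span of the excitations in $\mathcal D$.

Let $\chi$ be the indicator function of $\Sigma_{\mathcal P}$. For $\sigma\in\prod_{i\in I}\mathcal S_i$, put
$$\mathcal F(I,\sigma)=\{\Theta\mid\operatorname{tr}(H_i'\Theta)=\sigma_i\text{ for all }i\in I\}.$$
Then $\chi=\sum_Ic_I\sum_\sigma 1_{\mathcal F(I,\sigma)}$. These flats are nonempty and distinct, because the $H_i$ are independent. So the terms of $\chi$ are the $\mathcal F(I,\sigma)$ with $c_I\ne0$. Since $\operatorname{tr}(H_i'sg')=s'H_ig$, we have $\mathcal L(\mathcal F(I,\sigma))=\mathcal L_I$.

(a) Fixed excitations with span $\mathcal L$ are sufficiently rich exactly when $\chi$ is invariant under all translations $sg'$ with $g\in\mathcal L^\perp$. A translation that preserves $\chi$ permutes its finitely many terms. A positive multiple of it then preserves every term, and hence so does the translation itself. Conversely, a translation that preserves every term preserves $\chi$. Thus sufficient richness is equivalent to $\mathcal L\supseteq\mathcal L_I$ for every monomial $I$.

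(b) We choose the feedback so that $\chi\,1_{\Sigma_{\mathcal D}}$ always has a term $\mathcal F$ with $\dim\mathcal L(\mathcal F)\ge d_{\mathcal P}$. This holds initially.

Given a request $w$, call a current term $\mathcal F$ *large* if $\dim(\mathcal L(\mathcal F)+\operatorname{span}(w))\ge d_{\mathcal P}$. Large terms exist. Take one, $\mathcal F$, that is maximal under inclusion among them. Choose a point $\Theta\in\mathcal F$ that is generic with respect to all current terms, and return $y=\Theta w$.

The new function is obtained by intersecting every term with $\mathcal E=\{\widetilde\Theta\mid\widetilde\Theta w=y\}$. Suppose that a term $\mathcal F_1$ satisfies $\mathcal F_1\cap\mathcal E=\mathcal F\cap\mathcal E$. Then $\Theta\in\mathcal F_1$, so $\mathcal F_1\supseteq\mathcal F$. By (4), $\mathcal F_1$ is large, and maximality gives $\mathcal F_1=\mathcal F$. Thus the coefficient of $\mathcal F\cap\mathcal E$ does not cancel. By (4), this new term has the required dimension.

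The function $\chi\,1_{\Sigma_{\mathcal D}}$ stays nonzero, so the data are always consistent with some system. When a sufficiently rich design stops, this function must therefore equal $1_{\Sigma_{\mathcal D}}$, whose only term is $\Sigma_{\mathcal D}$. Hence the excitations span a space of dimension at least $d_{\mathcal P}$. ∎

## Appendix B. Proof of Proposition 1

Let $c=k_{\rm cert}$, and suppose that the columns in $K$ have been measured. Let $\gamma(K)$ be the truth value of $\mathcal P$ on the pattern that agrees with $\Theta^*$ on $K$ and is full elsewhere. We regard $\gamma(K)$ as a guess of the true value.

**Step 1.** We construct from the measured columns a set $J$, disjoint from $K$ and of size at most $2c$, with the following property: every pattern that agrees with $\Theta^*$ on $K$ and is full on $J$ has truth value $\gamma(K)$.

Let $\Theta^1$ agree with $\Theta^*$ on $K$ and have all other entries equal to $1$. Let $\mathcal L$ be spanned by $\mathbb R^K$ and by $c$ excitations whose data decide $\mathcal P$ for $\Theta^1$. Every system that agrees with $\Theta^1$ on $\mathcal L$ has truth value $\gamma(K)$.

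By Lemma 2(b), $\mathcal L$ has a pivot set $R=K\cup J_1$ with $J_1\cap K=\emptyset$ and $|J_1|\le c$. For each $i\in J_1$ with $e_i\notin\mathcal L$, choose $j\notin R$ such that $g_j$ has a nonzero $i$th coordinate. Let $J_2$ be the set of chosen indices, and put $J=J_1\cup J_2$.

A generic linear combination $g$ of the $g_j$ with $j\in J_2$ vanishes outside $J$. It is nonzero at every $i\in J$ with $e_i\notin\mathcal L$.

Given a target pattern, adjust the columns of $\Theta^1$ outside $K\cup J$ so that they realize it. Then add $\tau\mathbf 1g'$ with $\tau$ large. Columns $i\in J$ with $e_i\in\mathcal L$ remain equal to $\mathbf 1$, and the other columns in $J$ become full. The resulting system has the target pattern and agrees with $\Theta^1$ on $\mathcal L$, as required.

**Step 2.** Let $\mathcal L^*$ be the span of $c$ excitations whose data decide $\mathcal P$ for $\Theta^*$. We show that if the guess $\gamma(K)$ is wrong, then
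$$\dim(\mathcal L^*\cap\mathbb R^{K\cup J})>\dim(\mathcal L^*\cap\mathbb R^K). \tag{5}$$
If (5) fails, no $e_j$ with $j\in J$ lies in $\mathcal L^*+\mathbb R^K$. Hence some $g$ orthogonal to $\mathcal L^*+\mathbb R^K$ is nonzero at every coordinate in $J$.

The system $\Theta^*+\tau\mathbf 1g'$ has the same truth value as $\Theta^*$, by the choice of $\mathcal L^*$. For large $\tau$, its truth value is $\gamma(K)$, by Step 1. So the guess is correct.

**Step 3.** Start with $K_0=\emptyset$, and obtain $K_{s+1}$ from $K_s$ by adding the set $J$ of Step 1. Measuring the columns in $K_{2c}$ costs at most $4c^2$ unit excitations. Since $\dim\mathcal L^*\le c$, (5) shows that at most $c$ of the $2c+1$ guesses $\gamma(K_0),\dots,\gamma(K_{2c})$ are wrong. Their majority is the correct verdict. ∎
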